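\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}\parindent0pt\parskip4pt
\title[Almost sure rank of products of nonnegative matrices]{Almost sure rank of the limit points of products of $d\times d$ nonnegative matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the limit points of $P_n/\|P_n\|$, where $P_n$ is a product of i.i.d.\ matrices from a finite set of $d\times d$ nonnegative matrices with no null product. For $d=2$, Thomas showed that they almost surely have rank $1$, even when the Lyapunov exponents are equal, unless all the matrices are monomial. We examine how far this extends. The classes of indices with maximal growth form an ordered set, and their Gaussian fluctuations define points of a Euclidean space. Almost surely, the rank of every limit point is at most the largest number of these points that lie in a plane. So it is at most $3$, in any dimension, if no four of them are coplanar. If the points are affinely independent, the largest rank of a limit point is almost surely $1$, $2$ or $3$, and we determine it from the order alone. If moreover the number of classes with maximal growth exceeds this rank, the next normalized singular value is $\exp(-n^{1/2+o(1)})$. An example shows that, without affine independence, the order and the points do not determine the rank.
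\end{abstract}
\maketitle

\centerline{\sc Introduction}

\medskip

Let $\mathcal A=\{A(0),\dots,A(s-1)\}$ be a set of $d\times d$ nonnegative matrices, no product of which is null. Let the letters $\omega_n$ be independent, with $\PP(\omega_n=k)=p_k>0$, and put
$$
P_n=A(\omega_1)\cdots A(\omega_n).
$$
The norm of a matrix is the sum of the moduli of its entries. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_k=0$ for $k>d$. Our subject is
$$
r(\omega)=\text{the largest rank of a limit point of }P_n/\|P_n\|.
$$

Thomas \cite{T1} showed that $r(\omega)=1$ almost surely for $d=2$, unless each $A(k)$ has exactly one nonnull entry in every row and column. The notable case is the triangular one, where this holds although the two Lyapunov exponents may be equal.

In higher dimension, one has $r(\omega)=1$ when the top exponent is simple; see \cite{AG,BM} for the limit theory of that case. For a strongly irreducible set of invertible matrices the rank is the index of the semigroup \cite{GR}, \cite[Part A, Chapter III]{BL}. Nonnegative families that have a positive product, or are irreducible, are studied in \cite{He,Pr}, and \cite{OT,T2} give deterministic sufficient conditions for rank $1$. Limit laws for triangular products go back to \cite{K}. These laws describe a typical time, whereas $r(\omega)$ depends on exceptional times. We know of no determination of $r(\omega)$ for reducible families with a multiple top exponent.

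In Section \ref{classes} we attach to $\mathcal A$ and $(p_k)$ a finite set $\mathcal T$ of \emph{top classes}, an order $\to$ on $\mathcal T$, and a point $g_c$ of a Euclidean space for each $c\in\mathcal T$. For triangular matrices with positive diagonal these data are explicit:
\begin{itemize}
\item the top classes are the indices $x$ that maximize $\sum_kp_k\log A(k)(x,x)$;
\item $x\to y$ means that the graph of $\sum_kA(k)$ has a path from $x$ to $y$;
\item up to an affine isomorphism, $g_x=(\log A(k)(x,x))_{0\le k<s}$.
\end{itemize}
A top class is a \emph{source} if no other top class leads to it, and a \emph{sink} if it leads to no other top class. It can be both.

\begin{thm}\label{main}
Let $\mathcal A$ be a finite set of nonnegative matrices with no null product.

(i) Let $\rho$ be the largest number of top classes whose points $g_c$ span an affine space of dimension at most $2$. Then $r(\omega)\le\rho$ almost surely. In particular $r(\omega)\le3$ if no four of the $g_c$ are coplanar.

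(ii) If the $g_c$ are affinely independent, then $r(\omega)=r$ almost surely, where
\begin{itemize}
\item $r=1$ if there is only one source;
\item $r=3$ if there are distinct sources $a_1,a_2,a_3$ and distinct sinks $b_1,b_2,b_3$ with $a_i\to b_i$ for each $i$;
\item $r=2$ in all other cases.
\end{itemize}

(iii) Let $q=\rho$, or $q=r$ under the hypothesis of (ii). For every $\eta>0$, almost surely for $n$ large enough,
$$
\sigma_{q+1}(P_n)/\sigma_1(P_n)\le\exp(-n^{1/2-\eta}).
$$
If there are more than $q$ top classes, this ratio is also at least $\exp(-\sqrt n\log^3n)$.
\end{thm}

The proof is divided as follows:

-- the lower bound in (iii) is in Section \ref{singular};

-- the upper bounds are in Section \ref{general} for $q=\rho$ and in Section \ref{independent} for $q=r$;

-- the limit points of rank $2$ and $3$ are constructed in Section \ref{existence}.

\begin{rem}
(i) The number $3$ comes from P\'olya's theorem \cite{Po}. A tie between $k$ random walks is a return of a walk of dimension $k-1$. For diagonal matrices the exponent $1/2$ is the rate of escape of Dvoretzky and Erd\H os \cite{DE}. In general the entries of $P_n$ are sums over paths, and they behave like the last passage times of \cite{GW}. We use the classical link between minors and disjoint paths \cite{L}. For the rarity of disjoint, nearly optimal paths in Brownian last passage percolation, see \cite{Ha}.

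(ii) We do not determine $r(\omega)$ when the $g_c$ are affinely dependent, and we do not treat entries of both signs.
\end{rem}

\section{Some triangular examples}

-- \emph{The three ranks.} Let $N$ be the adjacency matrix of a graph on $\{1,\dots,d\}$ whose edges go from smaller to larger indices. Let $A(k)$, $0\le k<d$, be $I+N$ with its $(k+1)$-th diagonal entry replaced by $2$, and let $p_k=1/d$. All the Lyapunov exponents are equal, every index is a top class, and the $g_x$ are affinely independent.

For $d=3$, the edges $1\to2$, $1\to3$ give $r=1$, while the edges $1\to3$, $2\to3$ give $r=2$. So the rank one property already fails for a connected graph in dimension $3$, and transposing the matrices can change the rank. The complete bipartite graph from $m$ sources to $m'$ sinks gives
$$
r=1\ \text{ if }m=1,\qquad r=3\ \text{ if }m,m'\ge3,\qquad r=2\ \text{ otherwise}.
$$

-- \emph{The bound $\rho$ is attained for every value of $\rho$.} Take distinct $v_1,\dots,v_d\in\mathbb Z^2$. Let $A(k)$ be diagonal with entries $2^{\langle e_k,v_x\rangle}$, where $e_0,\dots,e_3$ are the four unit vectors of $\mathbb Z^2$, and let $p_k=1/4$. By the recurrence of the planar walk, $P_n=I$ infinitely often. Hence $r(\omega)=d=\rho$.

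-- \emph{The order and the points do not determine the rank in general.} Let $\theta>1$, $p_0=p_1=1/2$, and
$$
A(k)=\begin{pmatrix}1&1\\0&1\end{pmatrix}\oplus\begin{pmatrix}1&1\\0&k\theta\end{pmatrix}\qquad(k=0,1).
$$
The top classes are $\{1\},\{2\},\{3\}$. Their order, their points (which coincide) and the Lyapunov exponents do not depend on $\theta$. After the first letter $0$,
$$
P_n=\begin{pmatrix}1&n\\0&1\end{pmatrix}\oplus\begin{pmatrix}1&y_n\\0&0\end{pmatrix},\qquad y_n=1+\theta+\dots+\theta^{R_n},
$$
where $R_n$ is the length of the final run of $1$'s in $\omega_1\dots\omega_n$.

If $\theta<2$, the Borel--Cantelli lemma gives $y_n/n\to0$, so $r(\omega)=1$. If $\theta\ge2$, the second Borel--Cantelli lemma, applied to disjoint windows, gives $R_n\ge\log_2n$ infinitely often. Now $y_n=1$ infinitely often and $y_n\le(1+\theta)y_{n-1}$. Hence $y_n/n$ has a finite positive limit point, and $r(\omega)=2$.

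\section{The classes and their random walks}\label{classes}

We first regroup the factors so that they all have the same nonnull entries. A deterministic regrouping of this kind appears in \cite[Theorem 1.1]{T2}.

The \emph{pattern} of a nonnegative matrix is the Boolean matrix that marks its nonnull entries. The patterns of the products of matrices in $\mathcal A$ form a finite semigroup $\mathcal S$. Its minimal ideal contains an idempotent $E$, and $E\mathcal SE$ is a group with unit $E$ (see \cite[Chapter 1]{HM}). Fix such an $E$, and a word $u$ whose product $U$ has pattern $E$. Theorem \ref{main} holds for every such choice. The letter $C$ denotes positive constants that may change from line to line.

Write $\omega=v_0u^4v_1u^4v_2u^4\cdots$, choosing each word $v_j$ in turn as short as possible, with the requirement that $uv_ju$ has pattern $E$ for $j\ge1$. Since $E\mathcal SE$ is a finite group, any word can be completed to an admissible $v_j$ by a bounded number of letters. Hence the $v_j$, $j\ge1$, are i.i.d.\ and their length has an exponential tail.

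Let the \emph{block} $B_j$ be the product along $u^2v_ju^2$, and let $\ell_j$ be the length of that word. Let $\tau_j$ be the length of $v_0u^4\cdots v_ju^2$, and put
$$
Q_{l,m}=B_{l+1}\cdots B_m,\qquad Q_m=Q_{0,m},\qquad\text{so that}\quad P_{\tau_j}=P_{\tau_0}Q_j.
$$
The nonnull entries of $B_j$ lie between $e^{-C\ell_j}$ and $e^{C\ell_j}$. For $l<m$ we have $Q_{l,m}=UMU$, where $M$ has pattern $E$.

Write $x\to y$ if $E(x,y)=1$. This relation is transitive. A \emph{class} is a nonempty set of the form $\{y:x\to y\to x\}$. The relation $\to$ orders the classes, and some indices may belong to no class. Since $E=E^{d+1}$, whenever $x\to y$ there is a class $c$ with $x\to c\to y$.

If $x\to x'$, row $x'$ of $U$ is at most $C$ times row $x$, and similarly for the columns. Thus, for $Q=Q_{l,m}$ with $l<m$,
\begin{equation}\label{mono}
Q(x',y)\le CQ(x,y)\ \text{ if }x\to x',\qquad Q(x,y')\le CQ(x,y)\ \text{ if }y'\to y.
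\end{equation}
In particular the diagonal block $Q^c$ of a class $c$ has comparable entries. Put $S_{l,m}(c)=\log\|Q^c_{l,m}\|$, $S_{l,l}=0$ and $S_m=S_{0,m}$. We also write $S_J$ for $S_{l,m}$ when $J=(l,m]$. Then
\begin{equation}\label{add}
|S_{l,m}(c)+S_{m,n}(c)-S_{l,n}(c)|\le C.
\end{equation}
The matrix $U^c$ is positive. By Birkhoff's theorem \cite[Chapter 3]{S}, all the $B_j^c$ therefore contract the Hilbert metric by a common factor $\kappa\in(0,1)$. The normalized rows of $Q^c_{l,m}$ are then within $C\kappa^{m-l}$ of one another, so
\begin{equation}\label{birk}
\text{each minor of order $k\ge2$ of $Q^c_{l,m}$ has modulus at most }C\kappa^{m-l}e^{kS_{l,m}(c)}.
\end{equation}

\begin{lem}\label{limit}
There are reals $\lambda_c$ and a centered Gaussian vector $(g_c)$ with the following properties.

(i) $\PP(|S_n(c)-n\lambda_c|>x)\le C\exp(-\min(x,x^2/n)/C)$ for all $x\ge0$, $n\ge1$.

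(ii) The process $((S_{\lfloor nt\rfloor}(c)-nt\lambda_c)/\sqrt n)_c$ converges in law to a Brownian motion with the covariance of $(g_c)$.

(iii) Suppose that $\lambda_{c_0}=\dots=\lambda_{c_\nu}$ and that $g_{c_0},\dots,g_{c_\nu}$ are affinely independent in $L^2$. Put $\Gamma_n=(S_n(c_i)-S_n(c_0))_{1\le i\le\nu}$. Then
$$
\PP(|\Gamma_n-z|\le x)\le C(1+x)^\nu n^{-\nu/2}\qquad(z\in\mathbb R^\nu,\ x\ge0).
$$
Moreover there is $x_0$ such that, for every $H$, for $n$ large and $|z|\le H\sqrt n$,
$$
\PP(|\Gamma_n-z|\le x_0)\ge n^{-\nu/2}/C_H.
$$
\end{lem}

\begin{proof}
We follow Nagaev's method \cite{HH}. Let $\mathcal X$ be the compact set of families $(\xi^c)$ of probability row vectors, with $\xi^c$ in the cone spanned by the rows of $U^c$. Give it the maximum of the Hilbert metrics. Each block $B$ acts on $\mathcal X$ as a $\kappa$-contraction $\xi\mapsto\xi\cdot B$. The cocycle $\psi(\xi,B)=(\log\|\xi^cB^c\|)_c$ is $1$-Lipschitz in $\xi$ and is bounded by $C\ell$. By \eqref{mono}, its sums $S'_n$ along the stationary chain differ from $S_n$ by at most $C$. So it suffices to treat $S'_n$.

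The operators $\mathcal L_zf(\xi)=\EE[e^{\langle z,\psi(\xi,B)\rangle}f(\xi\cdot B)]$ act on Lipschitz functions and are analytic in $z$ near $0$. The operator $\mathcal L_0$ has a spectral gap, since it multiplies Lipschitz constants by at most $\kappa$. Perturbation of its simple eigenvalue $1$ gives, for small complex $z$,
$$
\EE e^{\langle z,S'_n\rangle}=h(z)e^{n\Lambda(z)}+O(\kappa_1^n).
$$
Here $\kappa_1<1$, the functions $h$ and $\Lambda$ are analytic, $h(0)=1$ and $\Lambda(0)=0$. Let $(\lambda_c)$ be the gradient of $\Lambda$ at $0$, and let the covariance of $(g_c)$ be its Hessian.

Chernoff's bound gives (i). By the spectral gap the Poisson equation has a Lipschitz solution. So $S'_n-n(\lambda_c)_c$ is, up to a bounded term, a martingale with stationary ergodic increments in $L^2$. This gives (ii).

For (iii), let $\Gamma'_n$ be the analogue of $\Gamma_n$ for $S'_n$, and let $\varphi$ be the limiting Gaussian density. Near $0$, the characteristic function of $\Gamma'_n$ at $t$ is bounded by $Ce^{-n|t|^2/C}+C\kappa_1^n$. Let $f$ be a Schwartz function whose Fourier transform is supported near $0$. Fourier inversion and dominated convergence give
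$$
\sup_z\Big|n^{\nu/2}\,\EE f(\Gamma'_n-z)-\varphi(z/\sqrt n)\int f\Big|\longrightarrow0.
$$
Take a real function $f_0$ of this type with $f_0(0)\ne0$. The upper bound follows from $f=f_0^2$ and a covering by small balls. The lower bound follows from $f(y)=(1-|y|^2/x_1^2)f_0(y)^2$, with $x_1$ so large that $\int f>0$.
\end{proof}

The \emph{top classes} are those for which $\lambda_c$ takes its largest value $\lambda$. Their \emph{points} are the $g_c\in L^2$.

For triangular matrices with positive diagonal, $E$ is the transitive closure of the pattern of $\sum_kA(k)$, and the classes are the singletons. The word $u^2v_ju^2$ has the same letters as the stopped word $v_ju^4$. Wald's two identities then give the description stated in the Introduction.

From now on we multiply each $B_j$ by $e^{-\lambda\pm1}$, with independent fair signs. This changes no normalized matrix, and Lemma \ref{limit} still holds. Now $\lambda_c=0$ for the top classes. All the $g_c$ are translated by one independent Gaussian variable, so their affine relations are unchanged. If the points of the top classes are affinely independent, their covariance is now nondegenerate. In that case, by Lemma \ref{limit}(ii) and the support theorem for Brownian motion, the rescaled process $(S(c))_{c\in\mathcal T}$ stays in any given tube around a continuous path starting at $0$ with probability bounded below, for $n$ large.

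Fix $\gamma>0$ such that $\kappa\le e^{-\gamma}$ and $\lambda_c\le-5\gamma$ for every class that is not top. Let $G_n$ be the event that, for all classes $c$ and all $0\le l<m\le4n$,
$$
\ell_m\le\log^2n,\qquad|S_{l,m}(c)-(m-l)\lambda_c|\le\sqrt{m-l}\,\log^2n.
$$
By Lemma \ref{limit}(i), $G_n$ fails with probability $O(n^{-3})$. So almost surely it holds for $n$ large enough.

\section{The singular values of $Q_m$ and of $P_n$}\label{singular}

A \emph{route} on an integer interval $(l,m]$ is a sequence of classes $\pi(l+1)\to\dots\to\pi(m)$. It goes from $x$ to $y$ if $x\to\pi(l+1)$ and $\pi(m)\to y$. It has at most $d$ maximal intervals of constancy. Its \emph{weight} $w(\pi)$ is the sum of the $S_J(c)$ over these intervals $J$, where $c$ is its value on $J$. By \eqref{add}, weights are additive under concatenation, up to $C$.

A \emph{top route} takes its values in $\mathcal T$. We denote by $L_m$ the largest weight of a top route on $(0,m]$.

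\begin{lem}\label{routes}
Let $0\le l<m\le4n$, and suppose that $G_n$ holds.

(i) If $\pi$ is a route on $(l,m]$ from $x$ to $y$, then $\log Q_{l,m}(x,y)\ge w(\pi)-C$.

(ii) Let $D$ be a nonnull minor of order $k$ of $Q_{l,m}$. There are routes $\pi_1,\dots,\pi_k$, going from its rows to its columns in some order, such that
$$
\log|D|\le\sum_iw(\pi_i)-\gamma T_0+C\log^2n.
$$
Here $T_0$ is the number of times at which the $\pi_i$ are not pairwise distinct.

(iii) Suppose that a route $\pi$ spends a time $T$ outside $\mathcal T$. There is a top route $\pi'$, equal to $\pi$ whenever $\pi$ is in $\mathcal T$, such that
$$
w(\pi)\le w(\pi')-\gamma T+C\log^4n.
$$
If $T<m-l$, we can choose $\pi'$ so that it takes only values taken by $\pi$. If $T=m-l$, we also have $w(\pi)\le-\gamma T+C\log^4n$.
\end{lem}

\begin{proof}
(i) Multiply one entry for each interval of constancy, and use \eqref{mono}.

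(ii) Partition the indices into the classes and the remaining singletons. Number the parts so that $x\to y$ increases the number whenever $x$ and $y$ lie in different parts. The height of a set of $k$ indices is the sum of their numbers. By the Cauchy--Binet formula, $D$ is a sum of products $\prod_jB_j[I_{j-1},I_j]$ of minors. In a nonnull term the height of $I_j$ is nondecreasing, and it increases at most $kd$ times. At every other step, the minor equals that of the block-diagonal part of $B_j$.

Fix the steps where the height increases, together with the sets $I_{j-1},I_j$ at those steps. There are at most $n^C$ choices. Summing over the other sets gives a product of boundedly many factors, of two kinds.

A factor of the first kind is a minor of a single $B_j$, and its modulus is at most $e^{C\log^2n}$. If it is nonnull, its rows can be matched to its columns by relations $x\to y$. For each of these we choose a class $c$ with $x\to c\to y$.

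A factor of the second kind is a minor of the block-diagonal part of some $Q_{l',m'}$. If it is nonnull, its rows lie in classes $c_1,\dots,c_k$, and so do its columns, with the same multiplicities. It factors over the classes, so its modulus is at most $C\exp\sum_iS_{l',m'}(c_i)$. By \eqref{birk} there is a further factor $\kappa^{m'-l'}$ if the $c_i$ are not distinct.

For the largest term, these classes concatenate into the required routes.

(iii) Extend the intervals where $\pi$ is in $\mathcal T$ over the neighbouring intervals where it is not. If $\pi$ is never in $\mathcal T$, take any constant top route. Replacing an interval of length $T'$ gains at least
$$
5\gamma T'-2\sqrt{T'}\log^2n-C\ge\gamma T'-C\log^4n.
$$
The last assertion follows from the same estimate.
\end{proof}

Fix $\eta\in(0,1/2)$. Put $\Delta=n^{1/2-\eta}$ and $\Delta'=\Delta\log^3n$. The \emph{grid times} are the multiples of $\lceil\Delta^2\rceil$ in $[n,3n]$; there are at most $Cn/\Delta^2$ of them. A top route on $(0,m]$ is \emph{good} if its weight is at least $L_m-\Delta'$. Routes are \emph{disjoint} if they are pairwise distinct at every time. Let $\mathcal B_n(k)$ be the event that $G_n$ holds and that
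$$
\sigma_k(Q_m)\ge e^{-\Delta}\sigma_1(Q_m)\quad\text{for some }m\in[n,2n].
$$

\begin{lem}\label{disjoint}
For $n$ large, on $\mathcal B_n(k)$ there are a grid time $m'$ and $k$ disjoint good routes on $(0,m']$.
\end{lem}

\begin{proof}
By Lemma \ref{routes}(i), $\log\sigma_1(Q_m)\ge L_m-C$. Hence some minor of order $k$ satisfies $\log|D|\ge kL_m-C\Delta$. Parts (ii) and (iii) of that lemma give routes $\pi_i$, spending times $T_i$ outside $\mathcal T$, and top routes $\pi'_i$, such that
$$
kL_m-C\Delta\le\sum_iw(\pi'_i)-\gamma(T_0+T_1+\dots+T_k).
$$
Since $w(\pi'_i)\le L_m$, we get $w(\pi_i')\ge L_m-C\Delta$ and $T_0+\dots+T_k\le C\Delta$. So the $\pi'_i$ are pairwise distinct outside a bounded number of intervals of total length at most $C\Delta$.

On each of these intervals, give all the routes the values they have at a time adjacent to the interval. Then extend them by constants up to the first grid time $m'\ge m$. The new routes are disjoint.

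On an interval of length at most $C\Delta^2$, every top route has weight at most $C\Delta\log^2n$ in modulus. This bounds the change in the weights, and also $L_{m'}-L_m$. So the new routes are good.
\end{proof}

The next lemma takes us back to $P_n$.

\begin{lem}\label{transfer}
Almost surely the following hold.

(i) If $j$ is large and $\tau_j\le n<\tau_{j+1}$, then
$$
\frac{\sigma_k(P_n)}{\sigma_1(P_n)}\le e^{C\log^2j}\,\frac{\sigma_k(Q_j)}{\sigma_1(Q_j)}.
$$
If $k\le\#\mathcal T$, the left side is at least $\exp(-\sqrt n\log^3n)$.

(ii) If a limit point of $Q_j/\|Q_j\|$ has a triangular $k\times k$ submatrix with positive diagonal, then $r(\omega)\ge k$.
\end{lem}

\begin{proof}
If $M$ has pattern $E$, so do $MU$ and $UM$. Hence $MQ_j$ and $Q_jM$ are entrywise comparable to $Q_j$, with ratios controlled by the extreme nonnull entries of $M$. Since $E\mathcal SE$ is a group, there is a product $V$ of matrices in $\mathcal A$ such that $VP_{\tau_0}$ has pattern $E$.

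(i) Up to a scalar, $P_n$ equals $P'=P_{\tau_0}Q_jR$, where $R$ is the beginning of the next block. Let $R'$ be the rest of that block. For $j$ large, $V,P_{\tau_0},R,R'$ have norms at most $e^{C\log^2j}$. The entries of $W=VP'R'$ are within a factor $e^{C\log^2j}$ of those of $Q_j$. Hence $\sigma_1(P')$ is within such a factor of $\|Q_j\|$, and
$$
e^{-C\log^2j}\sigma_k(W)\le\sigma_k(P')\le e^{C\log^2j}\sigma_k(Q_j).
$$
This proves the first assertion.

Choose one index in each of $k$ top classes. The corresponding principal submatrix of $W$ is triangular, and on $G_j$ its determinant is at least $e^{-C\sqrt j\log^2j}$. By Lemma \ref{routes}(ii), $\|W\|\le e^{C\sqrt j\log^2j}$. Thus $\sigma_k(W)\ge e^{-C\sqrt j\log^2j}$. The second assertion follows because $j\le n$.

(ii) The matrix $VP_{\tau_j}/\|P_{\tau_j}\|$ is entrywise comparable to $Q_j/\|Q_j\|$, uniformly in $j$. So $P_{\tau_j}/\|P_{\tau_j}\|$ has a limit point $P$ such that $VP$ has the same pattern as the given limit point. Then $P$ has rank at least $k$.
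\end{proof}

This proves the lower bound in Theorem \ref{main}(iii). Moreover $\tau_j/j$ converges to a finite positive limit and $\eta$ is arbitrary. So, by the Borel--Cantelli lemma, the upper bound in (iii) and the inequality $r(\omega)\le q$ both follow from
\begin{equation}\label{goal}
\sum_{n\in\{2,4,8,\dots\}}\PP(\mathcal B_n(q+1))<\infty.
\end{equation}

\section{The case where the points $g_c$ are arbitrary}\label{general}

Fix $d^2$ disjoint intervals of length $\lfloor n/(3d^2)\rfloor$ in $(n/4,3n/4]$. Disjoint routes are at most $d$ in number, and each changes its value at most $d-1$ times. So on one of these intervals they are all constant.

Given such an interval $J$, a grid time $m$ and distinct top classes $c_1,\dots,c_k$, we define a \emph{tie}. It is the event that, for each $i$, some good route on $(0,m]$ equals $c_i$ on $J$.

\begin{lem}\label{tie}
If $g_{c_1},\dots,g_{c_k}$ span an affine space of dimension $\nu$, the conditional probability of the tie, given the blocks outside $J$, is at most $C(\Delta'/\sqrt n)^\nu$.
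\end{lem}

\begin{proof}
By \eqref{add}, the largest weight of a top route equal to $c$ on $J$ is $S_J(c)+\Psi(c)+O(1)$, where $\Psi(c)$ depends only on the blocks outside $J$. In a tie, these $k$ numbers all lie in $[L_m-\Delta',L_m]$.

Choose $\nu+1$ of the classes with affinely independent points. The vector of the differences of their $S_J(c)$ must lie in a ball of radius $C\Delta'$, whose center is determined by the $\Psi(c)$. Now apply Lemma \ref{limit}(iii).
\end{proof}

For any $\rho+1$ distinct top classes one has $\nu\ge3$. Lemmas \ref{disjoint} and \ref{tie} therefore give
$$
\PP(\mathcal B_n(\rho+1))\le C\frac n{\Delta^2}\Big(\frac{\Delta'}{\sqrt n}\Big)^3=Cn^{-\eta}\log^9n.
$$
So \eqref{goal} holds for $q=\rho$. This proves Theorem \ref{main}(i), and (iii) for $q=\rho$.

\section{The case where the points $g_c$ are affinely independent}\label{independent}

From now on the $g_c$, $c\in\mathcal T$, are affinely independent. Then $\rho\le3$, so \eqref{goal} holds for $q=r$ when $r=3$. To treat $r=1$ and $r=2$, we show that a good route rarely starts outside the sources or ends outside the sinks.

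\begin{lem}\label{ends}
For $n$ large there are events $\mathcal E_0$ and $\mathcal E_m$, for $m$ a grid time, of probability at most
$$
\varepsilon_n=C\exp\Big(-\frac{\log n}{C\log\log n}\Big),
$$
with the following properties. The event $\mathcal E_m$ depends only on the blocks in $(m-n/4,m]$. On $G_n$, if a good route on $(0,m]$ does not start at a source, then $\mathcal E_0$ holds. If it does not end at a sink, then $\mathcal E_m$ holds.
\end{lem}

\begin{proof}
Say that an interval $J$ \emph{favours} $b\in\mathcal T$ if $S_J(b)\ge\sqrt{|J|}+w(\pi)$ for every top route $\pi$ on $J$ that avoids $b$. This happens when the rescaled walk of $b$ stays close to $t\mapsto2t$ and the others stay close to $0$. So, for long intervals, its probability is bounded below.

Put $t_i=\lceil\Delta^2\rceil\lceil\log^8n\rceil^i$, and let $i_0$ be the last index with $t_{i_0}\le n/4$. Then $i_0\ge\log n/(C\log\log n)$. Let $\mathcal E_m$ be the event that some $b\in\mathcal T$ is favoured by none of the intervals $(m-t_{i+1},m-t_i]$, $0\le i<i_0$. These intervals are disjoint, so $\PP(\mathcal E_m)\le\varepsilon_n$.

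Suppose that a good route $\pi$ does not end at a sink. Choose a top class $b\ne\pi(m)$ with $\pi(m)\to b$. Then $\pi$ avoids $b$, and replacing $\pi$ by $b$ on $(m-t_{i+1},m]$ gives another top route. If the $i$-th interval favoured $b$, this replacement would gain at least
$$
\sqrt{t_{i+1}-t_i}-C\sqrt{t_i}\log^2n>\Delta',
$$
which is impossible. So $\mathcal E_m$ holds.

The event $\mathcal E_0$ is defined in the same way, with the intervals $(t_i,t_{i+1}]$. The argument is symmetric.
\end{proof}

If $r=1$, one of any two disjoint routes does not start at the source. Hence $\PP(\mathcal B_n(2))\le\varepsilon_n$.

If $r=2$, three disjoint routes cannot all start at sources and end at sinks. So on $\mathcal B_n(3)$, either $\mathcal E_0$ holds, or for some grid time $m$ both $\mathcal E_m$ and a tie of three classes occur. Since $\mathcal E_m$ depends only on blocks after time $3n/4$, Lemma \ref{tie} gives
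$$
\PP(\mathcal B_n(3))\le\varepsilon_n+C\frac n{\Delta^2}\Big(\frac{\Delta'}{\sqrt n}\Big)^2\varepsilon_n\le C\varepsilon_n\log^6n.
$$
Both bounds are summable over the powers of $2$. This completes the proof of Theorem \ref{main}(iii), and shows that $r(\omega)\le r$.

\section{The almost sure existence of limit points of rank $2$ or $3$}\label{existence}

It remains to prove that $r(\omega)\ge k$ when $k=r\in\{2,3\}$. We use three consecutive periods, of length at most $n$. In the first the walks only have to remain of order $\sqrt n$. In the second we make $k$ entries dominate their columns. In the third we wait for these entries to become comparable.

If $k=3$, take the $a_i$ and $b_i$ as in the theorem. If $k=2$, take two sources $a_1\ne a_2$ and a sink $b_1$ with $a_1\to b_1$. The set $\{c\in\mathcal T\setminus\{b_1\}:a_2\to c\}$ contains $a_2$. Let $b_2$ be an element of it that leads to no other element of it.

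In both cases the $b_i$ lead to no top class outside $\{b_1,\dots,b_k\}$. The only possible relation between two of them is $b_2\to b_1$, when $k=2$. Also $a_i\ne b_j$ for $i\ne j$.

Put $\mathcal Y_i=b_i$, with one exception: when $k=2$, $\mathcal Y_1$ is the set of indices that lead to $b_1$ and to no other top class. Every index $y$ is of at least one of the following types:

(I) no $b_i$ leads to $y$;\qquad (II) $y$ lies in some $\mathcal Y_i$;\qquad (III) $y$ leads to no top class.

For sets of indices $I,I'$, we write $Q(I,I')$ for the sum of the corresponding entries of $Q$. A dot stands for the set of all indices. Let $\osc J$ be the maximum of $|S_{J'}(c)|$ over $c\in\mathcal T$ and subintervals $J'\subset J$. By Lemmas \ref{limit}(ii) and \ref{routes},
\begin{equation}\label{osc}
\begin{gathered}
\delta(K):=\sup_n\PP(\osc(0,n]>K\sqrt n)\longrightarrow0\quad(K\to\infty),\\
\log\|Q_t\|\le d\osc(0,t]+C\log^4n\quad\text{on }G_n,\ \text{for }t\le n.
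\end{gathered}
\end{equation}

The errors $\log^4n$ are no longer acceptable everywhere, so we need a finer bound on the indices outside the top classes. Let $\Pi$ be the coordinate projection on these indices. Put $N_{l,m}=B_{l+1}\Pi B_{l+2}\cdots\Pi B_m$ and $N_{l,l}=I$. Let $\Theta_l\ge0$ be the least number such that, for all $m>l$ and $c\in\mathcal T$,
$$
\log\|N_{l,m}\|\le\Theta_l-3\gamma(m-l),\qquad|S_{l,m}(c)|\le\Theta_l+\gamma(m-l).
$$
It depends only on the blocks after time $l$. Finally put
$$
Y_t=1+\sum_{0\le j<t}e^{2\Theta_j-2\gamma(t-j)}.
$$
A \emph{path} is a sequence of indices $x_l,\dots,x_t$, and its \emph{mass} is $\prod_jB_j(x_{j-1},x_j)$.

\begin{lem}\label{paths}
One has $\PP(\Theta_l>x)\le Ce^{-x/C}$. If $a$ is a source and $b$ is a sink, then
$$
Q_n(\cdot,a)\le Ce^{2\Theta_0}Q_n(a,a),\qquad Q_{l,t}(b,\cdot)\le CY_te^{S_{l,t}(b)}.
$$
The paths from time $l$ to time $t$ that visit no top class other than $b$ after time $l$ have total mass at most $Ce^{2\Theta_l}Y_te^{S_{l,t}(b)}$.
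\end{lem}

\begin{proof}
Let $\epsilon>0$. By Lemma \ref{limit}(i) and a union bound, outside an event of probability $C_\epsilon e^{-x/C_\epsilon}$ one has, for all $c$ and all $0\le l<l'\le m$,
$$
\ell_{l'}\le\epsilon(m+x),\qquad|S_{l,l'}(c)-(l'-l)\lambda_c|\le\epsilon(m+x).
$$
A path contributing to $N_{0,m}$ stays inside classes that are not top, except for at most $d+2$ steps. Grouping the paths according to these steps gives
$$
\log\|N_{0,m}\|\le-5\gamma m+C\epsilon(m+x)+C\log(2m),
$$
with $C$ independent of $\epsilon$. The tail bound follows by taking $\epsilon$ small.

For the rest, the definition of $\Theta_l$ gives
$$
\|N_{l,m}\|\le Ce^{2\Theta_l-2\gamma(m-l)}e^{S_{l,m}(c)}\qquad(c\in\mathcal T).
$$
Combine this with \eqref{add}. For the first inequality, split the paths at their first visit to $a$. For the second, split them at their last visit to $b$. For the last assertion, split them at their first visit to $b$ after time $l$ and use the second inequality; the paths with no such visit have mass at most $\|N_{l,t}\|$.
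\end{proof}

We begin with the third period, with time counted from its start.

\begin{lem}\label{balance}
For every $H$ there are $K_1\ge1$ and $\epsilon_1>0$ with the following property. Let $n$ be large, and let $z\in\mathbb R^k$ satisfy
\begin{equation}\label{z}
|z_i-z_j|\le H\sqrt n\ \text{ for all }i,j,\qquad z_1\ge z_2+\sqrt n.
\end{equation}
With probability at least $\epsilon_1/\log n$, there is $t\in[n^{2/3},n]$ such that, for all $i,j$,
\begin{equation}\label{bal}
\|Q_t\|\le e^{S_t(b_j)+K_1\sqrt n},\qquad e^{z_i}Q_t(\mathcal Y_i,\cdot)\le K_1e^{z_j+S_t(b_j)}.
\end{equation}
\end{lem}

\begin{proof}
\emph{The case $k=3$.} For $n/2\le t\le n$, let $\mathcal H_t$ be the event that the vector
$$
\big(z_i+S_t(b_i)-z_1-S_t(b_1)\big)_{i=2,3}
$$
has length at most $x_0$. By Lemma \ref{limit}(iii), $\PP(\mathcal H_t)\ge\epsilon/n$, where $\epsilon>0$ depends on $H$. By the same lemma and \eqref{add},
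$$
\PP(\mathcal H_t\cap\mathcal H_{t'})\le\frac C{n(t'-t)}\quad(t<t'),\qquad\PP(\mathcal H_t\cap F)\le\frac Cn\,\PP(F),
$$
whenever $F$ depends only on the blocks outside one of the two halves of $(0,t]$.

Apply the last bound to three events: $\osc>K\sqrt n$ on the first half; the same on the second half; and $\Theta_j>K+\gamma(t-j)/2$ for some $j\in[t/2,t)$. Their probabilities tend to $0$ as $K\to\infty$, uniformly in $n$ and $t$. With probability $1-o(1/n)$, moreover, $G_n$ holds and $\Theta_j\le\gamma(t-j)/2$ for all $j<t/2$.

So, for a fixed large $K$, there is an event $\mathcal H'_t\subset\mathcal H_t\cap G_n$ of probability at least $\epsilon/(2n)$ on which
$$
\osc(0,t]\le3K\sqrt n,\qquad Y_t\le Ce^{2K}.
$$
On this event \eqref{bal} holds, by \eqref{osc} and Lemma \ref{paths}. The number $Z$ of times $t$ at which $\mathcal H'_t$ occurs satisfies $\EE Z\ge\epsilon/5$ and $\EE Z^2\le C\log n$. We conclude with $\PP(Z>0)\ge(\EE Z)^2/\EE Z^2$.

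\emph{The case $k=2$.} Put $h=z_1-z_2$ and $X_j=S_j(b_2)-S_j(b_1)$. Let $T$ be the first time at which $X_j\ge h$, and put $u_j=h-X_j$. By the central limit theorem, $\PP(T\le n)\ge\epsilon$, where $\epsilon>0$ depends on $H$. On $G_n$ one has $T\ge n^{2/3}$.

Let $m\ge1$ be an integer. From any time at which $u_j\le m$, the walk exceeds $h$ within $Cm^2$ steps with conditional probability at least $1/4$, by \eqref{add} and the central limit theorem. Hence the expected number of $j<T$ with $u_j\le m$ is at most $Cm^2$. Since $\Theta_j$ is independent of the first $j$ blocks, we obtain
$$
\EE\sum_{j<T}e^{-u_j/2}\le C,\qquad\PP\big(\exists j<T:\ \Theta_j>K+u_j/20\big)\le Ce^{-K/C}.
$$
For a fixed large $K$, the following therefore hold together with probability at least $\epsilon/2$:
\begin{gather*}
G_n,\qquad T\le n,\qquad\osc(0,n]\le K\sqrt n,\qquad\Theta_0\le K,\\
\sum_{j<T}e^{-u_j/2}\le K,\qquad\Theta_j\le K+u_j/20\ \text{ for all }j<T.
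\end{gather*}
We work on this event and take $t=T$. For $j<T$,
$$
u_j\le X_T-X_j\le2\Theta_j+2\gamma(T-j)+C.
$$
It follows that $\Theta_j\le2K+C+\gamma(T-j)/2$, so $Y_T\le C_K$. The case $j=T-1$ also gives $0\le X_T-h\le C_K$. Thus $z_1+S_T(b_1)$ and $z_2+S_T(b_2)$ differ by at most $C_K$.

By Lemma \ref{paths}, $Q_T(\mathcal Y_1,\cdot)\le C_Ke^{S_T(b_1)}$. Splitting the paths that start in $b_2$ at their last visit to $b_2$, the same lemma gives
$$
Q_T(b_2,\cdot)\le Ce^{S_T(b_2)}+CY_Te^{S_T(b_1)}\sum_{j<T}e^{X_j+2\Theta_j}\le C_Ke^{h+S_T(b_1)}.
$$
Together with \eqref{osc}, these bounds prove \eqref{bal}.
\end{proof}

We turn to the second period. Put $D_n=\{\osc(0,n]\le K\sqrt n\}$ and $z_i=\log Q_{2n}(a_i,b_i)$.

\begin{lem}\label{prepare}
For every $K\ge1$ there is $H$ with the following property. For every $K_1\ge1$ there are $\epsilon_2>0$ and, for $n$ large, events $F_n$ of probability at least $\epsilon_2$, depending only on the blocks in $(n,2n]$, such that on $D_n\cap F_n\cap G_n$:

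(i) the $z_i$ are nonnegative and satisfy \eqref{z};

(ii) $Q_{2n}(\cdot,b_i)\le Ce^{2\Theta_0+z_i}$, and $Q_{2n}(a_j,b_i)\le e^{z_i-\sqrt n}$ for $j\ne i$;

(iii) $Q_{2n}(\cdot,y)\le e^{z_i-(K_1+1)\sqrt n}$ for every $i$ and every $y$ of type (I).
\end{lem}

\begin{proof}
Put
$$
K'=dK+1,\quad\alpha=2K'+6,\quad H=2\alpha,\quad\beta_1=3\alpha+K_1,\quad\beta_2=\beta_3=2\alpha+K_1.
$$
On $D_n\cap G_n$ we have $\log\|Q_n\|\le K'\sqrt n$, and $S_n(c)\ge-K'\sqrt n$ for $c\in\mathcal T$.

We define continuous piecewise linear functions $\phi_c$ on $[0,1]$, for $c\in\mathcal T$, with $\phi_c(0)=0$. The functions $\phi_{a_i}$ and $\phi_{b_i}$ are constant on each side of $I_i=[(i-1)/k,i/k]$.
\begin{itemize}
\item If $a_i\ne b_i$, they go linearly to $\alpha$ and $\alpha-\beta_i$ respectively at the midpoint of $I_i$, and then linearly back to $0$.
\item If $a_i=b_i$, their common function rises linearly from $0$ to $\beta_i$ on $I_i$.
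\item For every other top class, $\phi_c(t)=-Mt$, where $M$ exceeds the moduli of all the preceding slopes.
\end{itemize}

The \emph{gain} of a top route on $[0,1]$ is the sum of the increments of the $\phi_c$ along it. The route that passes from $a_i$ to $b_i$ at the midpoint of $I_i$ gains $\beta_i$. We claim the following.

(a) A top route that avoids all the $b_j$ gains at most $0$.

(b) A top route whose values lead to $b_i$ gains at most $\beta_i$, and at most $\beta_i-\alpha$ if it avoids $a_i$.

A route that avoids all the $a_j$ and $b_j$ has negative gain. For any other route, the gain does not decrease if the time spent in the remaining classes is given to neighbouring values among the $a_j$ and $b_j$. So assume that the route takes only these values. It visits at most one source, and only at its beginning. This gives (a).

For (b), first exclude the case $k=2$, $i=1$. The route is then in some $a_j$ until a time $t\in[0,1]$, and in $b_i$ afterwards. Its gain is
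$$
\phi_{a_j}(t)+\phi_{b_i}(1)-\phi_{b_i}(t).
$$
For $j=i$ this is at most $\beta_i$. If the route avoids $a_i$, then either it is constant with gain $0$, or $j\ne i$. In the latter case $a_j\to b_i$ forces $a_j\ne b_j$ and $a_i\ne b_i$. The two functions then have disjoint supports, apart from endpoints, so the gain is at most $\max(\alpha,\beta_i-\alpha)=\beta_i-\alpha$.

Now let $k=2$ and $i=1$. If the route is in $b_1$ at some time of $I_1$, it gains nothing on $I_2$. On $I_1$ it gains at most $\beta_1$, and at most $\beta_1-\alpha$ if it avoids $a_1$. Otherwise it gains at most $\beta_2=\beta_1-\alpha$ on $I_2$. On $I_1$ it then gains at most $\alpha$, and nothing if it avoids $a_1$. This proves (b).

Let $F_n$ be the event that
$$
|S_{n,n+m}(c)/\sqrt n-\phi_c(m/n)|\le\frac1{4d}\qquad(0\le m\le n,\ c\in\mathcal T).
$$
Its probability is bounded below. On $F_n$, the weight of a top route on $(n,2n]$ is within $\sqrt n/2+C$ of $\sqrt n$ times its gain. Put $R=Q_{n,2n}$. On $F_n\cap G_n$, Lemma \ref{routes} gives, for every index $x$,
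\begin{align*}
\log R(a_i,b_i)&\ge(\beta_i-1)\sqrt n,\\
\log R(x,b_i)&\le(\beta_i+1)\sqrt n,\\
\log R(x,b_i)&\le(\beta_i-\alpha+1)\sqrt n&&\text{if }x\not\to a_i,\\
\log R(x,y)&\le\sqrt n&&\text{if $y$ is of type (I)}.
\end{align*}
Since $Q_{2n}=Q_nR$, we get $|z_i-\beta_i\sqrt n|\le(K'+2)\sqrt n$. This gives (i), and with the last bound on $R$ it gives (iii).

For (ii), write $Q_{2n}(\cdot,b_i)=\sum_xQ_n(\cdot,x)R(x,b_i)$. The indices $x\not\to a_i$ contribute at most $e^{z_i-2\sqrt n}$. They are the only ones that contribute to the rows of $a_j$ for $j\ne i$.

If $x\to a_i$ and $x\notin a_i$, then no top class leads to $x$. So $Q_n(\cdot,x)\le e^{-\gamma n+C\log^4n}$ by Lemma \ref{routes}, and this contribution is negligible.

Finally, by Lemma \ref{paths} and \eqref{mono}, the indices of $a_i$ contribute at most
$$
Ce^{2\Theta_0}Q_n(a_i,a_i)R(a_i,b_i)\le Ce^{2\Theta_0+z_i}.\qedhere
$$
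\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Fix $K$. Choose $H$ by Lemma \ref{prepare}, then $K_1$ by Lemma \ref{balance}, then $F_n$ by Lemma \ref{prepare}. Let $\Omega_n$ be the event that $D_n$, $F_n$ and \eqref{z} hold, and that the blocks after time $2n$ satisfy \eqref{bal} for some $t\in[n^{2/3},n]$. It belongs to the $\sigma$-field $\mathcal F_{3n}$ generated by the first $3n$ blocks.

The probabilities of failure of $G_n$ are summable, so $\PP(G_n\mid\mathcal F_n)\to1$ almost surely. The two lemmas therefore give, almost surely for $n$ large,
$$
\PP(\Omega_n\mid\mathcal F_n)\ge\frac{\epsilon_1\epsilon_2}{2\log n}\,\mathbf 1_{D_n}.
$$
Take $n=4^m$. By Markov's inequality, each partial sum of $\sum_m\mathbf 1_{D_{4^m}}/m$ is at least half the corresponding harmonic sum with probability at least $1-2\delta(K)$. Hence this series diverges with probability at least $1-2\delta(K)$. By L\'evy's conditional Borel--Cantelli lemma, $\Omega_n$ then occurs infinitely often.

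Suppose that $\Omega_n\cap G_n$ holds, with $n$ large. Put
$$
R=Q_{2n,2n+t},\qquad Q=Q_{2n}R,\qquad\mu_j=e^{z_j}R(b_j,b_j).
$$
By \eqref{mono}, $Q(a_j,b_j)\ge\mu_j/C$. We bound $\|Q\|=\sum_yQ_{2n}(\cdot,y)R(y,\cdot)$ according to the type of $y$. For every $j$:

-- An index of type (I) contributes at most $e^{-\sqrt n}\mu_j$, by Lemma \ref{prepare}(iii) and \eqref{bal}.

-- An index $y\in\mathcal Y_i$ satisfies $Q_{2n}(\cdot,y)\le CQ_{2n}(\cdot,b_i)$ by \eqref{mono}. It contributes at most $CK_1e^{2\Theta_0}\mu_j$, by Lemma \ref{prepare}(ii) and \eqref{bal}.

-- For an index of type (III), Lemma \ref{routes} gives $R(y,\cdot)\le e^{-\gamma t+C\log^4n}$. Both $\|Q_{2n}\|$ and $1/\mu_j$ are at most $e^{C\sqrt n\log^2n}$, and $t\ge n^{2/3}$. So it contributes at most $\mu_j$.

Thus
$$
Q(a_j,b_j)\ge\frac{\|Q\|}{CK_1e^{2\Theta_0}}\qquad(1\le j\le k),
$$
and the denominator does not depend on $n$.

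Now let $j<i$. Since $i\ge2$, an index that leads to $b_i$ either belongs to $b_i$ or is of type (I). So Lemma \ref{prepare}(ii) and the bound for type (I) give
$$
Q(a_j,b_i)\le Ce^{-\sqrt n}\mu_i\le Ce^{-\sqrt n}\|Q\|.
$$

Choose one index in each $a_j$ and one in each $b_i$. By \eqref{mono}, every limit point of these matrices $Q/\|Q\|$ has, on the chosen rows and columns, a triangular submatrix with positive diagonal. By Lemma \ref{transfer}(ii), $r(\omega)\ge k$ with probability at least $1-2\delta(K)$. Letting $K\to\infty$ completes the proof.
\end{proof}

\end{document}
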